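# Periodically forced Lurye systems: existence, pointwise bounds and a dimension-free converse for Altshuller multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heath, Das and Carrasco showed that a suitable Altshuller multiplier makes a periodic solution of a forced Lurye system unique and attracting, provided such a solution exists. We remove this proviso for every scalar plant whose impulse response is an integrable function plus summable impulses. We also bound the deviation from the periodic solution, at almost every instant, by a fixed positive stable convolution of the deviation in the data. This gives finite gain in every $\mathcal L_p$, $1\le p\le\infty$. The nonlinearity may be scalar and monotone, or the gradient of a convex function in any dimension. For odd nonlinearities and half-wave symmetric excitation, a strictly less conservative class of multipliers suffices. Both classes give the exact slope threshold when the dimension of the nonlinearity is unrestricted. We prove two of the three conjectures of Heath, Das and Carrasco and disprove the third.

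## I. Introduction

An O'Shea–Zames–Falb (OZF) multiplier [1], [2] certifies finite $\mathcal L_2$ gain for a Lurye system with a monotone or slope-restricted nonlinearity. It does not certify incremental stability [3], and a certified loop can have several responses to the same sinusoid [4]. Altshuller [5], [6] excluded this behaviour by using multipliers whose delays are multiples of the period of excitation.

The most general version of his result that we know is due to Heath, Das and Carrasco [7, Theorem 7]. It assumes a periodic solution, and concludes uniqueness, attraction, and $\mathcal L_2$ and power bounds about that solution. They establish existence for state-space and delay-differential plants, with slope-restricted nonlinearity and Lipschitz excitation [7, Theorems 8 and 9]. For general plants they leave three conjectures:

- a suitable Altshuller multiplier implies that a periodic solution exists (Conjecture 1);
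- with a suitable OZF multiplier, inputs in $\mathcal L_2\cap\mathcal L_\infty$ give outputs in $\mathcal L_2\cap\mathcal L_\infty$ (Conjecture 2a);
- uniform boundedness and uniform ultimate boundedness imply that a solution with the period of the excitation exists (Conjecture 2b).

Our main result, Theorem 2, assumes neither existence nor well-posedness. Its conclusion is the pointwise inequality $|y-y^*|\le K*z$, where $y^*$ is the periodic output and $z$ measures the mismatch in input and past output. The finite positive measure $K$ depends only on the plant, the slope bound and the multiplier. Such a bound handles transients that energy estimates miss. For example, with impulse response $(1+t)^{-3/2}$, a constant mismatch in the past leaves a transient outside $\mathcal L_2$. The underlying estimate holds for all OZF multipliers, and Conjectures 1 and 2a both follow.

Theorem 2 also allows delays at multiples of half the period, when the nonlinearity is odd and the excitation changes sign every half period. On the plant of [4], with reduced gain, this certifies periods for which no Altshuller multiplier exists.

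Theorem 3 is a converse. Above the slope threshold of either class there is a multivariable deadzone, in some finite dimension, with two periodic responses to one sinusoid. Finally, we give a scalar counterexample to Conjecture 2b which even has a suitable OZF multiplier.

Several ideas come from earlier work. Sandberg [8] obtained periodic responses by contraction, and our existence step is a short argument of that kind. Known $\mathcal L_\infty$ results use exponential weighting [9] or, for OZF multipliers, state-space models [10]. We need no decay rate for the plant, and instead adapt the localisation in Sjöstrand's proof of a Wiener lemma [11] to a nonlinear equation.

Kharitenko and Scherer [12] proved that discrete-time OZF multipliers are necessary for a gain bound that is uniform over all dimensions. We follow their use of duality at roots of unity (see also [13]). The additional tasks here are to obtain exact continuous-time orbits, and to obtain them from a time-invariant nonlinearity under sinusoidal excitation. We claim no converse in dimension one, where the discrete-time OZF test is known to be conservative [14].

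## II. Preliminaries

### A. Signals and linear operators

Signals are Borel functions $\mathbb R\to\mathbb R^d$, and relations between them hold almost everywhere. We write $|x|$ and $x\cdot y$ for the pointwise Euclidean norm and inner product, and $\|x\|$ and $\langle x,y\rangle$ for those of $\mathcal L_2=\mathcal L_2(\mathbb R)$. The space $\mathcal L_{2e}$ consists of locally square integrable signals that vanish for $t<0$. The truncation of $x$ to $[0,\tau]$ is $x_\tau$, and $\|x\|_P^2=\limsup_{\tau\to\infty}\|x_\tau\|^2/\tau$. Local norms are denoted
$$[x]_p(t)=\|x\|_{\mathcal L_p[t,t+1]}.$$

Let $\mathcal B$ be the convolution algebra of real measures on $\mathbb R$ that consist of an integrable function plus absolutely summable atoms. Let $\mathcal S$ be the subalgebra carried by $[0,\infty)$. It contains the plants of [7].

We identify $G\in\mathcal B$ with its convolution operator, acting componentwise. Its variation measure is $|G|$, its total variation is $\|G\|$ and its frequency response is $G(j\omega)$. Minkowski's inequality gives
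$$[Gx]_p\le |G|\,[x]_p. \tag{1}$$
We say that $G$ has a *moment of order* $\beta>0$ if $\int|t|^\beta\,d|G|<\infty$. It has an *exponential moment* if $\int e^{\beta|t|}\,d|G|<\infty$ for some $\beta>0$.

### B. Nonlinearities

**Definition 1.** For $0<k\le\infty$, let $\mathcal Q_k^d$ be the class of subdifferentials $Q=\partial f$ of convex functions $f:\mathbb R^d\to\mathbb R$ with $\min f=f(0)=0$. When $k<\infty$, $f$ is required to have a $k$-Lipschitz gradient.

For $d=1$ and $k<\infty$, these are the functions with $Q(0)=0$ and slope in $[0,k]$. For $d=1$ and $k=\infty$, they are the monotone functions through the origin with any jumps filled in. We put $1/\infty=0$.

**Lemma 1.** Let $Q\in\mathcal Q_k^d$ and $\eta>0$. There is $P=\nabla p\in\mathcal Q^d_{1/\eta}$, with $p$ even if $Q$ is odd, such that
$$y\in Q(u)\iff y=P\big(u-(1/k-\eta)y\big).$$

*Proof.* A closed proper convex function has an $L$-Lipschitz gradient if and only if its conjugate is $1/L$-strongly convex, and conjugation inverts subdifferentials [15, Propositions 12.60 and 11.3]. So $f^*-(1/k-\eta)|\cdot|^2/2$ is $\eta$-strongly convex. Take $p$ to be its conjugate. ∎

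### C. Lurye systems

For $G\in\mathcal S$ and $Q\in\mathcal Q_k^d$, the Lurye system is
$$u=r-Gy,\qquad y(t)\in Q(u(t)). \tag{2}$$
In the notation of [7], $u=u_2$, $y=y_2$ and $r=r_2+Gr_1$.

**Definition 2.** A *history* is a signal $\psi$ that vanishes for $t\ge0$ and has $[\psi]_2$ bounded. A *solution* with history $\psi$ is a locally square integrable pair $(u,y)$ that satisfies (2) for $t\ge0$ and has $y=\psi$ for $t<0$.

**Definition 3.** For $T>0$ and $\sigma=\pm1$, let $\mathcal X_T^\sigma$ be the Hilbert space of locally square integrable signals with $x(t+T)=\sigma x(t)$. Its inner product is that of $\mathcal L_2[0,T]$. A *steady state* for $r^*\in\mathcal X_T^\sigma$ is a pair $u^*,y^*\in\mathcal X_T^\sigma$ that satisfies (2) on $\mathbb R$ with $r=r^*$.

### D. Multiplier theory

Let $\mathcal M_{\rm odd}$ consist of the operators $M=I-h$ with $h\in\mathcal B$ and $\|h\|<1$. The OZF class $\mathcal M$ is the subclass with $h\ge0$. We call $M$ *suitable* for $H$, with margin $\varepsilon>0$, if
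$$\operatorname{Re}\{M(j\omega)H(j\omega)\}\ge\varepsilon\quad\text{for all }\omega\in\mathbb R.$$

**Definition 4.** Put $\zeta(\omega)=\sigma e^{-j\omega T}$. Let $\mathcal A_T^\sigma\subset\mathcal M_{\rm odd}$ be the class with
$$M(j\omega)=1-\sum_{l\in\mathbb Z\setminus\{0\}}h_l\,\zeta(\omega)^l,\qquad h_l\ge0,\quad \sum_l h_l<1.$$

The Altshuller multipliers form $\mathcal A_T^{+}$. Signals in $\mathcal X_T^{-}$, such as $\sin(\pi t/T)$, have period $2T$, and $\mathcal A_T^{-}$ strictly contains $\mathcal A_{2T}^{+}$. The use of oddness to change the signs of coefficients goes back to [2]. Here the symmetry of the excitation dictates the signs.

## III. Pointwise analysis

In this section we study the equation
$$v+Hy=r,\qquad y(t)=N(t,v(t)), \tag{3}$$
and abbreviate its second part to $y=N(v)$. Throughout the section, $H\in\mathcal S$, the multiplier $M=I-h\in\mathcal M_{\rm odd}$ is suitable for $H$ with margin $\varepsilon$, and $N$ is admissible in the following sense.

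**Definition 5.** Let $\varsigma(s)=\pm1$ be the density of $h$ with respect to $|h|$. A Borel map $N$ is *admissible*, with constant $L<\infty$, if $N(t,\cdot)=\nabla\Phi(t,\cdot)\in\mathcal Q_L^d$, where $\Phi(t,0)=0$ and, for $|h|$-almost every $s$,
$$\Phi(t-s,x)=\Phi(t,\varsigma(s)x)\quad\text{for all }t,x.$$

### A. Positivity and well-posedness

The next two lemmas are forms of the argument of Zames and Falb [2].

**Lemma 2.** Let $[v]_2$ be bounded, $y=N(v)$ and $F(t)=\Phi(t,v(t))$. Then
$$(Mv)\cdot y\ge F-|h|F. \tag{4}$$
The same holds with $h$ replaced by its restriction to any Borel set. If $v\in\mathcal L_2$, then $\langle Mv,y\rangle\ge0$.

*Proof.* Convexity gives $0\le F\le v\cdot y$ and
$$\big(v(t)-\varsigma(s)v(t-s)\big)\cdot y(t)\ge F(t)-F(t-s).$$
Integrate this against $|h|(ds)$ and add $(1-\|h\|)\,v\cdot y\ge(1-\|h\|)F$. The last assertion follows by integrating (4) in $t$. ∎

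**Lemma 3.** The atom $H(\{0\})$ is positive. For each $r\in\mathcal L_{2e}$, equation (3) has exactly one solution $v\in\mathcal L_{2e}$. It depends causally on $r$, and it lies in $\mathcal L_2$ if $r$ does.

*Proof.* Let $\ell=-\sum_{n\ge1}h^n/n\in\mathcal B$. Let $\ell_+$ be its restriction to $[0,\infty)$, and let $\ell_-$ be the reflection of its restriction to $(-\infty,0)$. The operators $M_\pm=\exp\ell_\pm$ and their inverses belong to $\mathcal S$, and $M=M_-^*M_+$. Hence $W=M_+HM_-^{-1}\in\mathcal S$ satisfies
$$\operatorname{Re}W(j\omega)=\frac{\operatorname{Re}\{M(j\omega)H(j\omega)\}}{|M_-(j\omega)|^2}\ge\varepsilon'>0.$$
By Poisson's formula this bound holds in the right half-plane. Letting $s\to+\infty$ in $W(s)$ gives $e^{\ell(\{0\})}H(\{0\})\ge\varepsilon'$.

Write $H=cI+H'$ with $c=H(\{0\})>0$. The map $x\mapsto x+cN(t,x)$ has a nonexpansive inverse $J(t,\cdot)$, the proximal map of $c\Phi(t,\cdot)$. Equation (3) is equivalent to $v=J(r-H'N(v))$. Choose $\theta>0$ with $L|H'|([0,\theta])<1$. The contraction principle on successive intervals of length $\theta$ gives existence, uniqueness and causality.

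Finally, put $\tilde v=M_+^{-1}(M_+v)_\tau\in\mathcal L_2$ and $x=(M_-y)_\tau$. Since $\tilde v=v$ up to time $\tau$, Lemma 2 and causality give
$$0\le\langle M\tilde v,N(\tilde v)\rangle=\langle(M_+v)_\tau,x\rangle=\langle M_+r_\tau,x\rangle-\langle Wx,x\rangle.$$
So $\varepsilon'\|x\|\le\|M_+\|\|r_\tau\|$ for every $\tau$. If $r\in\mathcal L_2$, it follows that $M_-y$, $y$ and $v$ are in $\mathcal L_2$. ∎

### B. A localised estimate

We localise in two ways. Let $(\Gamma,\lambda,|\cdot|_\Gamma)$ be either

- $\mathbb R$, with Lebesgue measure and the absolute value; or
- a finitely generated subgroup of $\mathbb R$, with counting measure and a word length.

For $\alpha>0$ set $w(t)=e^{-\alpha|t|_\Gamma}$ and
$$[x]_w(\tau)=\Big(\int_\Gamma w(t)^2|x(\tau+t)|^2\,\lambda(dt)\Big)^{1/2}.$$
Balls in $\Gamma$ grow polynomially, so $w$ is $\lambda$-integrable. By Fubini's theorem $[x]_w\in\mathcal L_2$ whenever $x\in\mathcal L_2$. Inequality (1) also holds for $[\cdot]_w$.

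**Lemma 4.** Let $h_c$ be a restriction of $h$, and let $H_c\in\mathcal S$. Suppose that both are carried by a $|\cdot|_\Gamma$-bounded subset of $\Gamma$, and that $M_c=I-h_c$ is suitable for $H_c$ with margin $\varepsilon/2$. Then there is $\alpha>0$, independent of $N$ and $d$, such that
$$[y]_w\le\frac8\varepsilon\,[v+H_cy]_w\qquad\text{for all }v\in\mathcal L_2,\ y=N(v).$$

*Proof.* Put $W=M_cH_c$. Choose $\delta>0$ with $\|h\|(1+\delta)^2\le1$ and $\delta\|W\|\le\varepsilon/4$. Choose $\alpha$ so that $e^{\alpha|s|_\Gamma}\le1+\delta$ on the supports of $h_c$ and $W$. For such $s$,
$$|w(t)-w(t-s)|\le\delta\,w(t-s). \tag{5}$$

Fix $\tau$ with $[v]_w(\tau)<\infty$ and translate all signals by $\tau$. In the rest of this proof, signal norms and inner products are those of $\mathcal L_2(\Gamma,\lambda)$. By (4) and (5),
$$\langle wM_cv,wy\rangle\ge\big(1-\|h\|(1+\delta)^2\big)\int_\Gamma w^2F\,d\lambda\ge0.$$
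With $r_c=v+H_cy$, this gives
$$\langle wWy,wy\rangle\le\langle wM_cr_c,wy\rangle\le2\|wr_c\|\,\|wy\|. \tag{6}$$

We also have $\langle Wx,x\rangle\ge(\varepsilon/2)\|x\|^2$ for all $x\in\mathcal L_2(\Gamma,\lambda)$. For $\Gamma=\mathbb R$ this is Plancherel's theorem. For discrete $\Gamma$ and finitely supported $x$, the left side is the mean over $\omega\in\mathbb R$ of
$$\operatorname{Re}W(j\omega)\,\Big|\sum_{t\in\Gamma}x(t)e^{-j\omega t}\Big|^2,$$
and the second factor has mean $\|x\|^2$. General $x$ follow by density.

By (5), $\|wWy-W(wy)\|\le\delta\|W\|\|wy\|$. So the left side of (6) is at least $(\varepsilon/4)\|wy\|^2$. ∎

### C. A convolution bound

**Theorem 1.** There is a nonnegative $K\in\mathcal S$, depending only on $H$, $M$ and $L$, such that the solution of (3) satisfies
$$|v|\le K|r|\qquad\text{for every }r\in\mathcal L_{2e}.$$
If $H$ has a moment of order $\beta$, or an exponential moment, then so does $K$.

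*Proof.* For nonnegative functions, write $a\preceq b$ if $a\le Kb$ for a nonnegative $K\in\mathcal B$ that depends only on $H$, $M$ and $L$. This relation is transitive, and by (1) it is preserved on taking local norms. Note that $[[x]_1]_\infty\preceq[x]_1$.

We use the following absorption rule, obtained by iteration. If $a\in\mathcal L_2$, $\nu\ge0$ and $\|\nu\|<1$, then
$$a\le b+\nu a\quad\Longrightarrow\quad a\le\sum_{n\ge0}\nu^n b. \tag{7}$$
In Steps 1–3, $v\in\mathcal L_2$ is arbitrary, $y=N(v)$ and $r=v+Hy$.

*Step 1: $[v]_2\preceq[r]_2$.* Let $h_c$ and $H_c$ be the restrictions of $h$ and $H$ to $[-n,n]$. For large $n$, Lemma 4 applies with $\Gamma=\mathbb R$, and $H_e=H-H_c$ has $\|H_e\|\le\varepsilon/16$. Since $v+H_cy=r-H_ey$,
$$[y]_w\le\frac8\varepsilon[r]_w+\frac8\varepsilon|H_e|\,[y]_w.$$
Rule (7) gives $[y]_w\preceq[r]_w$. Moreover, for every signal $x$,
$$e^{-\alpha}[x]_2\le[x]_w\le\sum_{i\in\mathbb Z}e^{-\alpha(|i|-1)}[x]_2(\cdot+i).$$
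So $[y]_2\preceq[r]_2$, and the claim follows from $v=r-Hy$.

*Step 2: $|v|\preceq|r|+[v]_1$.* Let $M_{\rm at}$ and $H_{\rm at}$ be the atomic parts of $M$ and $H$. By the Riemann–Lebesgue lemma, the frequency response of $MH-M_{\rm at}H_{\rm at}$ vanishes at infinity. The real part of the response of $M_{\rm at}H_{\rm at}$ is almost periodic, so its infimum equals its lower limit at infinity. Hence $M_{\rm at}$ is suitable for $H_{\rm at}$ with margin $\varepsilon$.

Keep finitely many atoms of $h$ and $H$ to form $h_c$ and $H_c$. If enough are kept, the margin is at least $\varepsilon/2$ and
$$H=H_c+H_b+H_e,\qquad\|H_e\|\le\varepsilon/16.$$
Here $H_b$ is the absolutely continuous part of $H$, restricted to a bounded set on which its density is bounded. In particular $|H_by|\preceq[y]_1$.

Apply Lemma 4 on the group generated by the positions of the retained atoms. On this group,
$$|x|\le[x]_w\le\sum_{t\in\Gamma}w(t)|x(\cdot+t)|\preceq|x|.$$
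Absorbing $H_e$ as in Step 1 gives
$$|y|\le[y]_w\preceq[r]_w+[H_by]_w\preceq|r|+[y]_1.$$
The claim follows from $|y|\le L|v|$ and $v=r-Hy$.

*Step 3: $[v]_1\preceq[r]_1$.* Write Step 2 as $|v|\le K_1|r|+K_1[v]_1$. Let $v'$ equal $v$ where $|v|>2K_1|r|$ and zero elsewhere, and let $v''=v-v'$. Then
$$|v'|\le2K_1[v]_1,\qquad|v''|\le2K_1|r|.$$
At each time one of $v'$ and $v''$ vanishes, so $N(v)=N(v')+N(v'')$. Therefore
$$r':=v'+HN(v')=r-v''-HN(v'').$$
The first expression gives $[r']_\infty\preceq[v]_1$, and the second gives $[r']_1\preceq[r]_1$. Step 1, applied to $v'$, gives
$$[v]_1\le[v']_2+[v'']_1\preceq[r']_2+[r]_1.$$
Also $[r']_2\le\theta[r']_\infty+\theta^{-1}[r']_1$ for every $\theta\in(0,1]$. Thus, with $K_2$ independent of $\theta$,
$$[v]_1\le\theta K_2[v]_1+\theta^{-1}K_2[r]_1.$$
Take $\theta\|K_2\|<1$ and use (7).

*Step 4: causality.* Since $[r]_1\preceq|r|$, Steps 2 and 3 give $|v|\le K_3|r|$ for all $v\in\mathcal L_2$, with $K_3\in\mathcal B$. Now let $r\in\mathcal L_{2e}$. By Lemma 3, the solution for $r_\tau$ lies in $\mathcal L_2$ and agrees with $v$ up to time $\tau$. So for almost every $t$ and all rational $\tau>t$,
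$$|v(t)|\le\int_{[t-\tau,\infty)}|r(t-s)|\,K_3(ds)<\infty.$$
Let $\tau\downarrow t$, and take $K$ to be the restriction of $K_3$ to $[0,\infty)$.

*Step 5: moments.* The measures used above are built from $|H|$ and from measures with exponential moments. The operations are restriction, scaling, addition, convolution and the series in (7). Only the series needs comment. We have
$$\int|t|^\beta\,d\nu^n\le n^{\beta+1}\|\nu\|^{n-1}\int|t|^\beta\,d\nu,$$
which is summable in $n$. If $\nu$ has an exponential moment, then $\int e^{\beta|t|}\,d\nu<1$ for small $\beta>0$, and the series converges in that weighted norm. ∎

**Corollary 1.** Let $G\in\mathcal S$ and $Q\in\mathcal Q_k^d$, with $0<k\le\infty$. Suppose that $M\in\mathcal M$ is suitable for $1/k+G$. If $Q$ is odd, $M\in\mathcal M_{\rm odd}$ is also allowed. Then (2) with zero history has exactly one solution for each $r\in\mathcal L_{2e}$. It satisfies
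$$|u|+|y|\le K|r|,$$
where $K\in\mathcal S$ is nonnegative and depends only on $G$, $k$ and $M$. In particular the $\mathcal L_p$ gain is at most $\|K\|$ for all $1\le p\le\infty$.

*Proof.* Let $\varepsilon$ be the margin and put $\eta=\varepsilon/4$. Since $|M(j\omega)|\le2$, $M$ is suitable for $H=1/k-\eta+G$ with margin $\varepsilon/2$. By Lemma 1, system (2) is equivalent to
$$v+Hy=r,\qquad y=P(v),\qquad u=v+(1/k-\eta)y. \tag{8}$$
The map $N(t,x)=P(x)$ is admissible with $L=1/\eta$. Apply Lemma 3 and Theorem 1. ∎

The cases $p=2$ and $p=\infty$ prove Conjecture 2a of [7].

## IV. Periodic excitation

### A. Existence and attraction

**Theorem 2.** Let $G\in\mathcal S$, $T>0$, $\sigma=\pm1$ and $0<k\le\infty$. Suppose that $M\in\mathcal A_T^\sigma$ is suitable for $1/k+G$. There is a nonnegative $K\in\mathcal S$, depending only on $G$, $k$ and $M$, such that the following hold for every $d$, every $Q\in\mathcal Q_k^d$ (odd if $\sigma=-1$) and every $r^*\in\mathcal X_T^\sigma$.

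(a) There is exactly one steady state $(u^*,y^*)$ for $r^*$.

(b) For each $r\in\mathcal L_{2e}$ and each history $\psi$ there is exactly one solution. For $t\ge0$ it satisfies
$$|u-u^*|+|y-y^*|\le Kz,\qquad z(t)=\begin{cases}|r(t)-r^*(t)|,&t\ge0,\\ |\psi(t)-y^*(t)|,&t<0.\end{cases} \tag{9}$$

If $G$ has a moment of order $\beta$, or an exponential moment, then so does $K$.

*Proof.* We use the form (8), in which $M$ is suitable for $H$ with margin $\varepsilon/2$.

(a) The Fourier series of a signal in $\mathcal X_T^\sigma$ contains only frequencies with $\zeta(\omega)=1$. At these frequencies $M(j\omega)=1-\sum h_l\in(0,1]$, so $\operatorname{Re}H(j\omega)\ge\varepsilon/2$. Thus $H$ is invertible on $\mathcal X_T^\sigma$, and in that space
$$\langle H^{-1}x,x\rangle\ge\frac{\varepsilon}{2\|H\|^2}\|x\|^2.$$
The map $P$ preserves $\mathcal X_T^\sigma$. Hence $\Psi=H^{-1}+P$ is Lipschitz and strongly monotone there. Steady states correspond to solutions of $\Psi(v)=H^{-1}r^*$. For small $\theta>0$ the map $v\mapsto v-\theta(\Psi(v)-H^{-1}r^*)$ is a contraction, so there is exactly one solution $v^*$.

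(b) As in [5], [7], we pass to deviations. Choose a representative with $v^*(t+T)=\sigma v^*(t)$ everywhere, and set
$$\Phi(t,x)=p(v^*(t)+x)-p(v^*(t))-P(v^*(t))\cdot x.$$
Since $p(\sigma x)=p(x)$, we have $\Phi(t-lT,x)=\Phi(t,\sigma^lx)$ for all integers $l$. So $N=\nabla_x\Phi$ is admissible with $L=1/\eta$.

Let $v^\partial$ and $y^\partial$ equal $v-v^*$ and $y-y^*$ for $t\ge0$, and zero for $t<0$. Then (8) is equivalent to (3) for $(v^\partial,y^\partial)$ with input
$$r^\partial=\Big(r-r^*-G\big((\psi-y^*)\mathbf 1_{t<0}\big)\Big)\mathbf 1_{t\ge0}. \tag{10}$$
This input belongs to $\mathcal L_{2e}$ by (1), and $|r^\partial|\le(I+|G|)z$. Lemma 3 and Theorem 1 complete the proof. ∎

**Remark 1.** Part (a) with $\sigma=1$ proves Conjecture 1 of [7], since $(u^*,y^*)$ is non-zero when $r^*$ is. Filling in jumps does not weaken the conclusion, because the well-posedness assumed in [7] forces continuity here. To see this, suppose that a single-valued monotone $Q_0$ jumps at $u_0$, and take $y_0\ne Q_0(u_0)$ inside the jump. Choose $r$ so that the constant pair $(u_0,y_0)$ solves the filled-in loop for $t\ge0$ with zero history. By Corollary 1 this is its only solution, so the loop with $Q_0$ has none.

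**Corollary 2.** Under the hypotheses of Theorem 2:

(i) $\|y-y^*\|_{\mathcal L_p[0,\infty)}\le\|K\|\,\|z\|_{\mathcal L_p(\mathbb R)}$ for $1\le p\le\infty$.

(ii) If $[r-r^*]_2(t)\to0$ as $t\to\infty$, then $[y-y^*]_2(t)\to0$ for every history.

(iii) The steady states for $r^*,\tilde r^*\in\mathcal X_T^\sigma$ satisfy $|y^*-\tilde y^*|\le K|r^*-\tilde r^*|$. In particular, $y^*$ is bounded if $r^*$ is.

(iv) If $r=r^*$ for $t\ge0$, and $r^*$ and $\psi$ are bounded, then
$$|y(t)-y^*(t)|\le\|z\|_\infty\,K\big((t,\infty)\big)\to0.$$
The bound is $o(t^{-\beta})$ if $G$ has a moment of order $\beta$. It decays exponentially if $G$ has an exponential moment.

(v) Let
$$\gamma=\sup_\omega\frac{1+|M(j\omega)|^2}{2\operatorname{Re}\{M(j\omega)(1/k+G(j\omega))\}},$$
which is the gain bound of [7]. If $\psi=y^*$ for $t<0$, then $\|(y-y^*)_\tau\|\le\gamma\|(r-r^*)_\tau\|$ for all $\tau$. For every history, $\|y-y^*\|_P\le\gamma\|r-r^*\|_P$.

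*Proof.* Part (i) is Young's inequality applied to (9). For (ii), use $[y-y^*]_2\le K[z]_2$ and dominated convergence.

For (iii), regard the second steady state as a solution with its own history. Then (9) gives
$$|y^*-\tilde y^*|-K|r^*-\tilde r^*|\le K\big(|y^*-\tilde y^*|\mathbf 1_{t<0}\big)\qquad(t\ge0).$$
The left side is periodic, and the local $\mathcal L_2$ norm of the right side tends to zero. So the left side is nonpositive. Taking $\tilde r^*=0$ gives the boundedness claim. Part (iv) now follows from (9).

For (v), first suppose that $r^\partial\in\mathcal L_2$. Lemmas 2 and 3 give $\langle M(r^\partial-Hy^\partial),y^\partial\rangle\ge0$. This holds for every $\eta\in(0,\varepsilon/4]$, and $r^\partial$ and $y^\partial$ do not depend on $\eta$. Letting $\eta\to0$, we obtain
$$\frac{\|y^\partial\|^2+\|M^*y^\partial\|^2}{2\gamma}\le\langle M(1/k+G)y^\partial,y^\partial\rangle\le\frac\gamma2\|r^\partial\|^2+\frac{\|M^*y^\partial\|^2}{2\gamma}.$$
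By causality, $\|y^\partial_\tau\|\le\gamma\|r^\partial_\tau\|$ for all $r^\partial\in\mathcal L_{2e}$. The history term in (10) has local norm tending to zero, so it has zero power. ∎

### B. Necessity of the multipliers

For $G\in\mathcal S$ define
$$k_T^\sigma=\sup\{k\in(0,\infty):\text{some }M\in\mathcal A_T^\sigma\text{ is suitable for }1/k+G\}.$$
Since $\operatorname{Re}M(j\omega)>0$, Theorem 2 applies to every $k<k_T^\sigma$. To treat larger slopes we need a certificate of infeasibility at finitely many frequencies. Put $\Omega_n=\{\omega:\zeta(\omega)^n=1\}$ and $\Omega_\infty=\mathbb R$.

**Lemma 5.** Let $k_T^\sigma<k_1<\infty$ and $H_1=1/k_1+G$. There are a finite $n$, frequencies $\omega_1,\dots,\omega_m\in\Omega_n$ and weights $\mu_i>0$ such that
$$\sum_i\mu_i\operatorname{Re}H_1(j\omega_i)\le0,\qquad\sum_i\mu_i\operatorname{Re}\{(1-\zeta(\omega_i)^l)H_1(j\omega_i)\}\le0\quad(l\in\mathbb Z). \tag{11}$$

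*Proof.* Suppose not. We suppress frequency arguments. For each finite $n$, consider the vectors
$$\Big(\operatorname{Re}H_1,\ \big(\operatorname{Re}\{(1-\zeta^l)H_1\}\big)_{-n/2<l\le n/2,\ l\ne0}\Big),\qquad\omega\in\Omega_n.$$
Their convex hull misses the nonpositive orthant. Separate the two sets and normalise the separating vector, which is nonnegative, to have sum one. This gives
$$M_n=1-\sum_{-n/2<l\le n/2,\ l\ne0}h_l^{(n)}\zeta^l,\qquad h_l^{(n)}\ge0,\quad\sum_lh_l^{(n)}\le1,$$
with
$$\operatorname{Re}\{M_nH_1\}\ge0\quad\text{on }\Omega_n. \tag{12}$$

Along a subsequence every coefficient converges. The limits define $M_\infty=1-\sum_{l\ne0}h_l^{(\infty)}\zeta^l$, again with nonnegative coefficients of sum at most one. We claim that (12) holds for $n=\infty$.

Regard each $M_n$ as a function on the unit circle. For continuous $\varphi$, the mean of $\varphi M_n$ over the $n$th roots of unity converges along the subsequence to the mean of $\varphi M_\infty$ over the circle. This is immediate for monomials, and it extends by uniform approximation because $|M_n|\le2$.

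Let $\chi\ge0$ be continuous and compactly supported in an open frequency interval of length $2\pi/T$. Define $\varphi$ by $\varphi(\zeta(\omega))=\chi(\omega)H_1(j\omega)$ on the closure of that interval. Then (12) gives $\int\chi\operatorname{Re}\{M_\infty H_1\}\,d\omega\ge0$, which proves the claim.

Now take $k_0\in(k_T^\sigma,k_1)$, and put $H_0=1/k_0+G$ and $c=1/k_0-1/k_1>0$. For $1\le n\le\infty$,
$$\operatorname{Re}\{M_nH_0\}\ge c\operatorname{Re}M_n\ge0\quad\text{on }\Omega_n. \tag{13}$$
We construct by induction finite positive combinations $\tilde M_n$ of the functions $M_1,M_2,\dots,M_\infty$ such that
$$\inf_{\Omega_n}\operatorname{Re}\{\tilde M_nH_0\}>0.$$
The case $n=\infty$ is treated last.

If $M_n=1$, as happens for $n=1$, take $\tilde M_n=1$. Otherwise choose $l$ with $h_l^{(n)}>0$ and put $b=|l|<n$. By uniform continuity, $\operatorname{Re}\{\tilde M_bH_0\}$ has a positive lower bound within some fixed distance of $\Omega_b$. At all other frequencies,
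$$\operatorname{Re}M_n\ge h_l^{(n)}(1-\operatorname{Re}\zeta^b)$$
has a positive lower bound. By (13), $\tilde M_n=\tilde M_b+\Lambda M_n$ works for large $\Lambda$.

Add a small positive constant to $\tilde M_\infty$ and divide by the constant term. The result belongs to $\mathcal A_T^\sigma$ and is suitable for $H_0$. This contradicts $k_0>k_T^\sigma$. ∎

For a closed convex set $C\ni0$ with projection $\Pi_C$, the *deadzone*
$$Q(x)=k(x-\Pi_Cx) \tag{14}$$
is the gradient of $(k/2)\operatorname{dist}(x,C)^2$. It belongs to $\mathcal Q_k^d$, and it is odd if $C=-C$. Squared distances to convex hulls of orbits were used to construct cycles of an optimisation method in [16].

**Theorem 3.** Let $G\in\mathcal S$ and $k_T^\sigma<k<\infty$. There are a finite dimension $d$, a deadzone (14) that is odd if $\sigma=-1$, and a non-zero sinusoid $r^*\in\mathcal X_T^\sigma$ with the following property. System (2) with $r=r^*$ has two periodic solutions on $\mathbb R$ whose outputs stay a constant positive distance apart. In particular, no steady state attracts all solutions.

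*Proof.* Apply Lemma 5 with $k_1\in(k_T^\sigma,k)$, and put $H=1/k+G$. Identify $\mathbb C^m$ with $\mathbb R^{2m}$ and define
$$\hat y(t)=\big(\sqrt{\mu_i}\,e^{j\omega_it}\big)_{i=1}^m,\qquad\hat v=-H\hat y,\qquad Z_0=\operatorname{diag}\big(\zeta(\omega_i)\big).$$
Then $\hat v(t-T)=\sigma Z_0\hat v(t)$. Let $\mathcal Z$ be the finite group generated by $Z_0$ if $Z_0\ne I$, and let $\mathcal Z=\{I,-I\}$ otherwise. For $Z\in\mathcal Z$ put
$$D_Z(s)=\big(\hat v(0)-Z\hat v(s)\big)\cdot\hat y(0).$$
In either case, (11) gives
$$D_Z(0)\ge\Big(\frac1{k_1}-\frac1k\Big)\sum_i\mu_i(1-\operatorname{Re}Z_{ii})>0\qquad(Z\ne I). \tag{15}$$

We add one complex coordinate, which records the phase of the excitation. Let $\omega_0=2\pi/T$ if $\sigma=1$, and $\omega_0=\pi/T$ if $\sigma=-1$. With $B=-D_I'(0)/\omega_0$ and $A>0$ to be chosen, set
$$V_Z(t)=\big(Z\hat v(t),\,(A+jB)e^{j\omega_0t}\big),\qquad Y_Z(t)=\big(Z\hat y(t),\,e^{j\omega_0t}\big).$$
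Direct calculation gives
$$\big(V_Z(t)-V_{Z'}(t+s)\big)\cdot Y_Z(t)=A(1-\cos\omega_0s)+B\sin\omega_0s+D_{Z^{-1}Z'}(s). \tag{16}$$

We claim that (16) is nonnegative for large $A$. A shift of $s$ by $2\pi/\omega_0$ permutes the functions $D_Z$, so it is enough to consider $|s|\le\pi/\omega_0$. Each smooth function $B\sin\omega_0s+D_Z(s)$ is either positive at zero, by (15), or vanishes there together with its derivative, by the choice of $B$. Hence all of them are bounded below by $-cs^2$ on this interval, for some $c$. On the same interval, $1-\cos\omega_0s\ge2\omega_0^2s^2/\pi^2$. This proves the claim. Also $V_Z(t)\cdot Y_Z(t)\ge A>0$ by (11).

Let $C$ be the closed convex hull of the origin and all points $V_Z(t)$. When $\sigma=-1$ it is symmetric, because $-V_Z(t)=V_{ZZ_0^{-1}}(t-T)$. We have shown that $Y_Z(t)$ is an outward normal to $C$ at $V_Z(t)$. So $U_Z=V_Z+Y_Z/k$ satisfies $\Pi_CU_Z=V_Z$ and $Q(U_Z)=Y_Z$. Finally,
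$$U_Z+GY_Z=V_Z+HY_Z=\big(0,\,(A+jB+H(j\omega_0))e^{j\omega_0t}\big)=:r^*.$$
This input is independent of $Z$, and it is non-zero for large $A$. Each pair $(U_Z,Y_Z)$ has period $2nT$, and $|Y_Z-Y_I|$ is a positive constant for $Z\ne I$. ∎

### C. Existence with a general OZF multiplier

The next result extends Theorems 8 and 9 of [7]. It needs no state space, no slope bound and no continuity of the excitation.

**Theorem 4.** Suppose that $G\in\mathcal S$ has no atom in $(0,\infty)$, and that $M\in\mathcal M$ is suitable for $1/k+G$, where $0<k\le\infty$. Then for each $Q\in\mathcal Q_k^d$, each $T>0$ and each $r^*\in\mathcal X_T^+$ there is at least one steady state.

*Proof.* Use (8) and write $H=cI+H_a$, where $H_a$ is an integrable function. Lemma 3 gives $c>0$. With $J=(I+cP)^{-1}$ and $x=v+cP(v)$, we must solve
$$x=r^*-H_aP(Jx)\quad\text{in }\mathcal X_T^+.$$
The right side is a continuous compact map, since $H_a(j\omega)\to0$ as $|\omega|\to\infty$. By Schaefer's fixed point theorem, it suffices to bound the solutions of $x=\theta(r^*-H_aP(Jx))$ uniformly for $\theta\in[0,1]$.

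For such a solution, $v=Jx$ and $y=P(v)$ satisfy $v+(cI+\theta H_a)y=\theta r^*$. The operator $cI+\theta H_a$ is a convex combination of $cI$ and $H$. So $M$ is suitable for it with a margin $\varepsilon'>0$ independent of $\theta$. Integrating (4) over a period gives $\langle Mv,y\rangle\ge0$ in $\mathcal X_T^+$. Hence $\varepsilon'\|y\|\le2\|r^*\|$ in that space, which bounds $x$. ∎

Section VI shows that the hypothesis on atoms cannot be dropped.

## V. Half-period multipliers for the Fromion–Safonov plant

Take $k=1$ and
$$G(s)=\frac{50}{(s^2+0.1s+1)(s+100)}.$$
This is the plant of [4] with the reduced gain used in [7], where periods from $\pi$ to $1.08\pi$ are certified. We consider periods $2T\in[0.95\pi,0.98\pi]$. Put
$$X=100-100.1\omega^2,\qquad Y=\omega(11-\omega^2),\qquad E=X^2+50X+Y^2.$$
Then $1+G(j\omega)=(E-50jY)/(X^2+Y^2)$.

At $\omega=\pi/(2T)$ every member of $\mathcal A_{2T}^+$ is real and positive. There $-11<X<-4$ and $Y^2<110$, so $E<0$. Thus no Altshuller multiplier is suitable at these periods.

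We show that $M(j\omega)=1+0.98e^{j\omega T}$, which belongs to $\mathcal A_T^-$, is suitable. For $\omega\ge2$ we have $|G(j\omega)|\le1/6$. The modulus of $M(1+G)$ is then bounded away from zero, and its phase has magnitude at most
$$\arcsin0.98+\arcsin(1/6)<\pi/2.$$

On $[0,2]$ we need
$$E+50Y\rho>0,\qquad\rho=\frac{0.98\sin\omega T}{1+0.98\cos\omega T}.$$
Here $Y\rho\ge0$, and $E>0$ outside $[1,1.23]$. Two intervals remain.

- On $[1,1.07]$ we have $-15\le X\le0$ and $Y\ge10$, so $-E/(50Y)\le0.85$. Also $|\omega T-\pi/2|\le0.025\pi$, so $\rho>0.89$.
- On $[1.07,1.23]$ we have $Y\ge10.54$, so $-E/(50Y)\le(625-Y^2)/(50Y)<0.976$. Also $\omega T\in[\pi/2,2\pi/3]$, where $\rho$ is increasing, so $\rho\ge0.98$.

Theorem 2 therefore applies to every odd nonlinearity with slope in $[0,1]$, including saturation and deadzone. A sinusoid of any amplitude and period $2T$ has a unique periodic response. By Corollary 2(iv), every solution with bounded history converges to it exponentially.

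## VI. A delay example with no steady state

The obstruction in this section is that a bounded system driven by an ergodic map need not have a measurable invariant graph. This phenomenon is known for random dynamical systems [17]. We realise it in a Lurye system.

**Theorem 5.** There are $G\in\mathcal S$, a bounded $Q\in\mathcal Q_1^1$ and a non-zero step function $r^*$ of period $1$ such that:

- an OZF multiplier is suitable for $1+G$;
- the solutions of (2) with $r=r^*$ are uniformly bounded and uniformly ultimately bounded;
- no measurable solution has period $1$.

In particular, Conjecture 2b of [7] is false.

*Proof.* Let $a=0.95$, fix an irrational $\tau\in(1/4,1/3)$, and put
$$1+G(s)=(1-ae^{-s\tau})^2,\qquad M(j\omega)=1-ae^{j\omega\tau}.$$
Then $\operatorname{Re}\{M(j\omega)(1+G(j\omega))\}\ge(1-a)^3$, so $M$ is suitable.

*A periodic nonlinearity.* For $t\in[0,\tau)$ write
$$t+1-2\tau=R(t)+m(t)\tau,\qquad R(t)\in[0,\tau),\quad m(t)\in\{1,2\}.$$
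The map $R(t)=t+1\bmod\tau$ is an irrational rotation, so $R$ and $R^2$ are ergodic.

For $b\in\{0,1/5\}$ let $f_b(x)=(b-x)/(1-bx)$ on $[-1,1]$, extended continuously by constants. This function is nonincreasing and $3/2$-Lipschitz, and $f_b(\pm1)=\mp1$. Let $b(t)=1/5$ on $[0,\tau/2)$ and $b(t)=0$ on $[\tau/2,\tau)$. Define $N$, with period $1$ in $t$, by
$$N(t,x)=\begin{cases}f_{b(t)}\Big(\dfrac{-x}{(m(t)+1)a^{m(t)+2}}\Big),&0\le t<\tau,\\[2mm] \max(-3,\min(x,3)),&\tau\le t<1-\tau,\\ 0,&1-\tau\le t<1.\end{cases}$$
The denominators $2a^3$ and $3a^4$ lie in $(3/2,3)$. So each $N(t,\cdot)$ has slope in $[0,1]$, is bounded by $3$, and is constant on each side of $[-3,3]$.

We claim that no measurable $y$ of period $1$ satisfies
$$y(t)=N\big(t,\,2ay(t-\tau)-a^2y(t-2\tau)\big). \tag{17}$$
Such a $y$ vanishes on $[-\tau,0)$ and has $|y|\le1$ on $[0,\tau)$. For $t\in[0,\tau)$, equation (17) gives $y(t+\tau)=2ay(t)$. It also gives $y(t+2\tau)=3a^2y(t)$ if $t+2\tau<1-\tau$. By periodicity,
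$$y(t-2\tau)=(m(t)+1)a^{m(t)}y(R(t)),$$
and therefore
$$y(t)=f_{b(t)}\big(y(R(t))\big),\qquad0\le t<\tau.$$

Any measurable $q$ with $q\circ R=-q$ is invariant under $R^2$, hence constant, hence zero. The set $\{|y|=1\}\subset[0,\tau)$ is $R$-invariant. It cannot have full measure, since that would give $y\circ R=-y$. So $|y|<1$ almost everywhere on $[0,\tau)$, and
$$\xi=\log_{3/2}\frac{1+y}{1-y}\qquad\text{satisfies}\qquad\xi+\xi\circ R=\mathbf 1_{[0,\tau/2)}.$$
It follows that $\xi\bmod1$ is invariant under $R^2$. It is therefore a constant $c$, and the same equation gives $2c\in\mathbb Z$. Thus
$$q(t)=\xi(t)+\xi(t+\tau/2\bmod\tau)-\tfrac12$$
takes values in $\frac12+\mathbb Z$. But $q\circ R=-q$, so $q=0$. This contradiction proves the claim.

*A time-invariant realisation.* The function $N(t,\cdot)$ takes at most six forms. Write $N(t,\cdot)=N_{i(t)}$, where $i(t)\in\{1,\dots,6\}$ is a periodic step function. Define
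$$Q(x)=\sum_i\big(N_i(x-200i)-N_i(-3)\big).$$
Then $Q\in\mathcal Q_1^1$ and $0\le Q\le36$. There are constants $c_i\in[0,36]$ with
$$Q(200i+x)=N_i(x)+c_i\qquad\text{for }|x|\le197.$$
Put $\bar y(t)=c_{i(t)}$ and $r^*(t)=200\,i(t)+(G\bar y)(t)$. This is a non-zero step function of period $1$.

A solution of (2) with period $1$ would have $u=200\,i-G(y-\bar y)$. Since $\|G\|<3$, we would have $|G(y-\bar y)|\le108$. Hence $y-\bar y$ would satisfy (17), which is impossible.

Finally, every solution has $0\le y\le36$ for $t\ge0$. Therefore
$$|u|\le\|r^*\|_\infty+3\max(36,\|\psi\|_\infty)\quad\text{for }t\ge0,$$
and $|u|\le\|r^*\|_\infty+108$ for $t\ge2\tau$, whatever the history. ∎

## VII. Conclusion

A suitable Altshuller multiplier alone guarantees a periodic solution, its uniqueness and global attraction, and finite gain about it in every $\mathcal L_p$. For odd nonlinearities and half-wave symmetric excitation, the larger class $\mathcal A_T^-$ gives the same conclusions. These hold in every dimension for $k<k_T^\sigma$, and attraction fails in some dimension for each finite $k>k_T^\sigma$. Conjectures 1 and 2a of [7] are true, and Conjecture 2b is false.

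We have not decided the boundary case $k=k_T^\sigma$, nor found the exact threshold for scalar nonlinearities. We also do not know whether the excitation in Theorem 5 can be made continuous.

## References

[1] R. O'Shea, "An improved frequency time domain stability criterion for autonomous continuous systems," *IEEE Trans. Autom. Control*, 12(6):725–731, 1967.

[2] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 6(1):89–108, 1968.

[3] V. V. Kulkarni and M. G. Safonov, "Incremental positivity nonpreservation by stability multipliers," *IEEE Trans. Autom. Control*, 47(1):173–177, 2002.

[4] V. Fromion and M. G. Safonov, "Popov–Zames–Falb multipliers and continuity of the input/output map," *IFAC NOLCOS*, 2004.

[5] D. A. Altshuller, "Delay-integral-quadratic constraints and stability multipliers for systems with MIMO nonlinearities," *IEEE Trans. Autom. Control*, 56(4):738–747, 2011.

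[6] D. Altshuller, *Frequency Domain Criteria for Absolute Stability*, Springer, 2013.

[7] W. P. Heath, S. Das and J. Carrasco, "Multipliers for forced Lurye systems with slope-restricted nonlinearities," arXiv:2512.24453, 2025.

[8] I. W. Sandberg, "On the response of nonlinear control systems to periodic input signals," *Bell Syst. Tech. J.*, 43, 1964.

[9] G. Zames, "Nonlinear time-varying feedback systems: conditions for $L_\infty$-boundedness derived using conic operators on exponentially weighted spaces," *Proc. 3rd Allerton Conf.*, 1965.

[10] R. Drummond, C. Guiver and M. C. Turner, "Exponential input-to-state stability for Lur'e systems via integral quadratic constraints and Zames–Falb multipliers," *IMA J. Math. Control Inf.*, 2024, doi:10.1093/imamci/dnae003.

[11] J. Sjöstrand, "Wiener type algebras of pseudodifferential operators," *Séminaire Équations aux Dérivées Partielles*, École Polytechnique, 1994–1995.

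[12] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities," *IEEE Trans. Autom. Control*, 69(7):4851–4858, 2024.

[13] J. Zhang, J. Carrasco and W. P. Heath, "Duality bounds for discrete-time Zames–Falb multipliers," *IEEE Trans. Autom. Control*, 67(7):3521–3528, 2022.

[14] A. Kharitenko, "Existence of stable Lur'e systems for which the O'Shea–Zames–Falb stability test fails," arXiv:2607.23599, 2026.

[15] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[16] B. Goujaud, A. Taylor and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[17] G. Ochs and V. I. Oseledets, "Topological fixed point theorems do not hold for random dynamical systems," *J. Dynam. Differential Equations*, 11, 1999.
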